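# What Does GlobalMIT Find? Sharp Thresholds for Spurious Parents in Globally Optimal Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

*The globalMIT algorithm returns the dynamic Bayesian network with the best MIT (Mutual Information Test) score. We ask what that network looks like when the data come from a fixed regulatory network together with unconnected genes. For a wide range of significance levels it is far from the truth: with N observations, every gene receives Θ(log N) parents, even after a Bonferroni correction over all candidate parent sets. For uniform or generic state frequencies we determine the leading constant of this in-degree, and the sharp exponent τ such that recovery requires tests of size exp(−N^τ). Both are governed by a universal number s₀ ≈ 0.562, the zero of a Mellin transform. We also locate the max-fan-in at which the failure begins.*

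## 1 Introduction

The MIT score of de Campos [dC06] rewards a parent set by its empirical mutual information with the child, and charges a sum of chi-square quantiles of level $\alpha$. Vinh, Chetty, Coppel and Wangikar [VCCW11], building on Dojer [Doj06], showed how to optimize it exactly for a dynamic Bayesian network (DBN). For variables with $k$ states, their globalMIT algorithm searches all parent sets of size below a bound $p^*=\log_kN+O(1)$. They also suggest $p^*-1$ as the max-fan-in for other search methods.

Exact search thus reaches contingency tables with about as many cells as observations, where the chi-square law behind the penalty need not apply. Can such large parent sets actually win? We study this in the setting of the first experiment of [VCCW11], a small network padded with unconnected genes. With $a=\log\frac1{1-\alpha}$, our answers are as follows.

- For generic state frequencies there are explicit constants $x_*$ and $\tau_*$. If $a=N^{\kappa+o(1)}$ with $\kappa<\tau_*$, every gene receives $(x_*+o(1))\log N$ parents. If $\max(\tau_*,0)<\kappa<1$, the optimum is the true network.
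- For equally likely states, every gene receives $\log_kN+O(1)$ parents whenever $a=o(N/\log N)$, and true edges can be lost. The scale $N/\log N$ is sharp.
- For equally likely states and $0<\kappa<1$, the critical max-fan-in is $\frac{2+\kappa}3\log_kN$.

The closest statement about MIT that we know is a remark of Brenner and Sontag [BS13], who contrast it with their own consistent score. At fixed $\alpha$, ordinary false positives already rule out consistency. The failure described here persists when $1-\alpha$ is far below the reciprocal of the number of parent sets searched.

Its cause is the bias of the likelihood ratio statistic. Williams [Wil76] gave the first-order correction. Morris [Mor75] and Paninski [Pan03] treated tables whose size grows with the sample. Koehler and Larntz [KL80] observed in simulations that the chi-square test is liberal at moderate cell counts and conservative at very small ones. For non-uniform genes, a table on $\Theta(\log N)$ parents mixes cells of both kinds, with expected counts spread over a power of $N$. Our main technical step is to decide which kind prevails. We use Mellin and saddle-point methods from the analysis of binomial entropies [JS99, Fla99] and trie profiles [PHNS09]. Related overfitting phenomena for other criteria appear in Markov order estimation [CS00] and in the theory of minimal penalties [BM07]. We know of no earlier result giving the typical in-degree of the MIT optimum or its threshold for recovery.

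Section 2 fixes the score and the model. Section 3 analyzes the bias. Section 4 gives the main theorems and examples, and Section 5 concludes.

## 2 The MIT Score and the Data Model

Genes $X_1,\dots,X_n$ take values in $[k]=\{1,\dots,k\}$, with $k\ge2$, and are observed at times $0,\dots,N$. Logarithms are natural. For $S\subseteq[n]$, let $G_i(S)$ be $2N$ times the empirical mutual information of the pairs $(X_i(t+1),X_S(t))$, $0\le t<N$. Self-links are allowed. The score of $S$ as the parent set of $i$ is

$$\mathrm{MIT}_i(S)=G_i(S)-g(|S|),\qquad g(r)=\sum_{j=1}^r\chi_{\alpha,l_j},\qquad l_j=(k-1)^2k^{j-1},$$

where $\chi_{\alpha,l}$ is the $\alpha$-quantile of $\chi^2_l$. A network is *globally optimal* if it maximizes this score for each $i$. The level $\alpha\in[1/2,1)$ may depend on $N$.

**Assumption 1.** *(core)* Genes $1,\dots,n_0$ form a fixed first-order stationary DBN with positive transition probabilities.

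**Assumption 2.** *(unconnected genes)* The values $X_i(t)$, $i>n_0$, are independent of each other and of the core. They have a fixed common law $\theta=(\theta_1,\dots,\theta_k)$ with positive entries.

**Assumption 3.** *(dimension)* $n\ge2\log N$ and $\log n=N^{o(1)}$.

These assumptions hold throughout. The true parent set $\mathbf{Pa}_i$ consists of the genes on which the transition law of $i$ actually depends, so it is empty for $i>n_0$. We call $\theta$ *generic* if the numbers $\log(\theta_b/\theta_{b'})$ do not all lie in a lattice $\omega\mathbb Z$. For $k\ge3$, almost every $\theta$ is generic.

The letters $c,C$ denote positive constants independent of $N$. All $o(1)$ terms are uniform over genes and parent sets. "With high probability" means with probability tending to 1.

We split the penalty as $g(r)=\nu(r)+h(r)$, where $\nu(r)=\sum_{j\le r}l_j=(k-1)(k^r-1)$ counts degrees of freedom.

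**Proposition 1.** *For all $l\ge1$ we have $-2\sqrt l\le\chi_{\alpha,l}-l\le2\sqrt{al}+2a$. If $a$ exceeds an absolute constant, then also $\chi_{\alpha,l}-l\ge\frac14\max(\sqrt{al},a)$.*

*Proof.* The first bound follows from Cantelli's inequality. The second is the inequality $P(\chi_l^2\ge l+2\sqrt{al}+2a)\le e^{-a}$ of [LM00, Lemma 1].

For the third, the density $\varphi$ of $\chi^2_l$ decreases on $[l,\infty)$, and $\varphi(l)\ge c/\sqrt l$ by Stirling's formula. Hence for $t\ge\sqrt l$,

$$P(\chi_l^2\ge l+t)\ge t\varphi(l+2t)=t\varphi(l)(1+2t/l)^{l/2-1}e^{-t}\ge c\,e^{-3\min(t^2/l,\,t)}.$$

Take $t=\frac14\max(\sqrt{al},a)$. The right side is then at least $ce^{-3a/4}$, which exceeds $e^{-a}$ for large $a$. □

Summing over $j$ gives

$$|h(r)|\le C\big(\sqrt{ak^r}+ar\big).\tag{1}$$

Since $G_i\le2N\log k$, we also recover the bound of [VCCW11]: a set $S$ scores below the empty set unless

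$$k^{|S|}\le CN.\tag{2}$$

From now on we consider only sets satisfying (2). For large $N$ they have $|S|\le2\log N$.

## 3 The Bias of the Mutual Information Statistic

### 3.1 An exact formula

Define the Gregory coefficients by $\frac{v}{-\log(1-v)}=1-\sum_{j\ge1}\gamma_jv^j$. It is classical that $\gamma_j>0$, that $\sum\gamma_j=1$, and that $\sum\gamma_j/j$ is Euler's constant $\gamma$. Put

$$M(s)=\frac1{1+s}+\sum_{j\ge1}\frac{\gamma_j}{j-1-s}=\frac1{1+s}-\frac1{2s}+\frac1{12(1-s)}+\frac1{24(2-s)}+\cdots.$$

This function is bounded away from its poles. On $(0,1)$ it runs from $-\infty$ to $+\infty$, and $M'(s)>\frac1{2s^2}-\frac1{(1+s)^2}>0$. It therefore has a unique zero $s_0\in(0,1)$. Numerically $s_0\approx0.562$.

For $m\ge2$ let

$$K_m(s)=\prod_{j=1}^m\frac j{j+s}=\frac{\Gamma(1+s)\Gamma(m+1)}{\Gamma(m+1+s)}.$$

Then $m^sK_m(s)\to\Gamma(1+s)$ locally uniformly on $\Re s>-1$. Bounding all but the first two factors by their values on the real axis gives

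$$|K_m(\sigma+\mathrm it)|\le\frac{Cm^{-\sigma}}{1+t^2}\qquad(-\tfrac12\le\sigma\le\tfrac32).\tag{3}$$

For any $\sigma\in(0,1)$, define

$$f_m(u)=\frac1{2\pi\mathrm i}\int_{\Re s=\sigma}2K_m(s)M(s)u^{-s}\,ds.\tag{4}$$

**Proposition 2.** *Let $Z\sim\mathrm{Bin}(m,u)$ with $m\ge2$ and $0<u\le1$, and let $\psi$ be the digamma function. Then*

$$2E\Big[Z\log\frac Z{mu}\Big]=1+2mu\big(\psi(m)-\log m\big)+f_m(u).$$

*Moreover, with absolute implied constants,*

$$f_m(u)=-1+O\big((mu)^{1/2}\big),\qquad f_m(u)=\frac1{6(m+1)u}+O\big((mu)^{-3/2}\big).\tag{5}$$

*Proof.* We have $E[Z\log Z]=mu\,E\log(1+Z')$ with $Z'\sim\mathrm{Bin}(m-1,u)$. Also $\log(1+z)=\int_0^1\frac{1-(1-v)^z}{-\log(1-v)}dv$. So $2E[Z\log Z]=\Phi(u)$, where for all $u>0$ we set

$$\Phi(u)=2mu\int_0^1\frac{1-(1-uv)_+^{m-1}}{-\log(1-v)}\,dv.$$

For $-2<\Re s<-1$, the substitution $y=uv$ gives absolutely convergent integrals

$$\int_0^\infty u^{s-1}\Phi(u)\,du=2\cdot m\!\int_0^\infty y^s\big(1-(1-y)_+^{m-1}\big)dy\cdot\int_0^1\frac{v^{-s-1}\,dv}{-\log(1-v)}.$$

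The middle factor is $-K_m(s)$, by integration by parts and the beta integral. The last is $-M(s)$, by termwise integration. By Mellin inversion, $\Phi(u)$ equals the integral (4) taken along $\Re s=-3/2$.

Since $K_m(s)=O(|s|^{-2})$, we may move this line to $\Re s=\sigma$. We cross a simple pole at $0$, with residue $-1$, and a double pole at $-1$. At $s=-1+\epsilon$,

$$K_m(s)=\frac m\epsilon\Big(1-\epsilon\sum_{j<m}\frac1j+O(\epsilon^2)\Big),\qquad M(s)=\frac1\epsilon+\gamma+O(\epsilon),$$

so the residue there is $-2mu(\psi(m)+\log u)$. Hence $\Phi(u)=f_m(u)+1+2mu(\psi(m)+\log u)$. Subtracting $2mu\log(mu)$ gives the formula.

For (5), move the line in (4) to $\Re s=-1/2$ or to $\Re s=3/2$, collect the residue at $0$ or $1$, and apply (3). □

### 3.2 Reducing the score to the bias

Fix a gene $i$ and let $V_i=[n_0]\cup\{i\}$. Every parent set is a union $A\cup U$ with $A\subseteq V_i$ and $U\cap V_i=\emptyset$. Write $p=|U|$.

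Let $N_{wy}$ count the times $t<N$ with $X_A(t)=w$ and $X_i(t+1)=y$, and let $N_w=\sum_yN_{wy}$. For $z\in[k]^p$ let $\theta_z=\prod_r\theta_{z_r}$. Suppressing $i$ and $A$ from the notation, define

$$F(u)=\sum_{w,y}f_{N_{wy}}(u)-\sum_wf_{N_w}(u),\qquad B(p)=\sum_{z\in[k]^p}F(\theta_z).$$

We use the following theorem of Agrawal [Agr22, Corollary 1.7]. Let $\hat P$ be the empirical law of $m$ independent samples from any law $P$ on $q$ points, and let $Q=2mD(\hat P\|P)$, where $D$ is the Kullback–Leibler divergence. Then, for an absolute constant $c$,

$$P(|Q-EQ|\ge v)\le2\exp\big(-c\min(v^2/q,\,v)\big).\tag{6}$$

**Proposition 3.** *There is a constant $\rho>0$ such that, with high probability, the following hold for all $i,A,U$.*

1. *Every count satisfies $N_{wy}\ge\rho N$.*
2. *$G_i(A)-G_i(\mathbf{Pa}_i)\le N^{o(1)}$. If $A\not\supseteq\mathbf{Pa}_i$, this difference is at most $-cN$.*
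3. *$G_i(A\cup U)=G_i(A)+\nu(|A|+p)-\nu(|A|)+B(p)+R$, where $|R|\le k^{p/2}N^{o(1)}$.*

*Proof.* For core genes, the ergodic theorem shows that the frequencies of $(X_{V_i}(t),X_i(t+1))$ converge to a positive law. For an unconnected gene $i$, condition on the core. Changing one value $X_i(t)$ changes each count by at most 2. McDiarmid's inequality and a union bound then give convergence, uniformly in $i$, to a common positive law. This proves item 1.

Under a positive limit law, $X_A$ carries as much information about the child as $X_{V_i}$ exactly when the transition law is a function of $X_A$, that is, when $A\supseteq\mathbf{Pa}_i$. This proves the second claim of item 2.

For the first claim it suffices to take $A=V_i$. Let $P_i(y|w)$ be the transition law. Each $N_{wy}-N_wP_i(y|w)$ is a sum of $N$ bounded martingale differences. By Azuma's inequality, all of them are $O(\sqrt{N\log(nN)})$ with high probability. The likelihood maximized over tables on $\mathbf{Pa}_i$ is at least the true likelihood. Using $D\le\chi^2$ and item 1, we get

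$$G_i(V_i)-G_i(\mathbf{Pa}_i)\le2\sum_wN_wD\big(\hat P_i(\cdot|w)\,\|\,P_i(\cdot|w)\big)=O(\log(nN)).$$

For item 3, let $\hat P_{wy}$ be the empirical law of $X_U(t)$ over the times counted by $N_{wy}$. Put $Q_{wy}=2N_{wy}D(\hat P_{wy}\|\theta^{\otimes p})$, and define $Q_w$ in the same way. The chain rule gives

$$G_i(A\cup U)-G_i(A)=\sum_{w,y}Q_{wy}-\sum_wQ_w,$$

because the terms involving $\log\theta_z$ cancel.

Now condition on the whole trajectory of $X_{V_i}$. The vectors $X_U(t)$ remain independent with law $\theta^{\otimes p}$. Since $2m(\psi(m)-\log m)=-1+O(1/m)$, Proposition 2 shows that a statistic $Q$ based on $m$ times has mean

$$k^p-1+\sum_zf_m(\theta_z)+O(1/m).$$

These means add up to the asserted main term, because $k^{|A|}(k-1)(k^p-1)=\nu(|A|+p)-\nu(|A|)$. Finally, apply (6) with $v=k^{p/2}\log^3(nN)$. There are $\exp(O(\log^2(nN)))$ statistics in all, so a union bound completes the proof. □

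We work on the event of Proposition 3 from now on.

### 3.3 The sign of the bias

Define

$$\Lambda(s)=\log\sum_{b=1}^k\theta_b^{-s},\qquad\beta(x)=\min_{0\le s\le1}\big(x\Lambda(s)-s\big),\qquad x_*=\frac1{\Lambda'(s_0)}.$$

Convexity gives $\Lambda'(s_0)\ge\Lambda'(0)\ge\log k$, so $x_*\le1/\log k<2$.

**Proposition 4.** *Write $p=x\log N$. For every $\theta$ we have $|B(p)|\le CN^{\beta(x)}$. If $\theta$ is uniform or generic, then for each fixed $\varepsilon>0$,*

$$B(p)\ge N^{\beta(x)-o(1)}\quad(\varepsilon\le x\le x_*-\varepsilon),$$

$$B(p)\le-N^{\beta(x)-o(1)}\quad(x_*+\varepsilon\le x\le2).$$

*Proof.* For each $w$, the sum $F$ has $k$ terms with a plus sign and one with a minus sign, and $\rho N\le N_{wy}\le N_w\le N$. So (5) yields a constant $L>0$ such that

$$\begin{aligned}|F(u)|&\le C\min\big(1,(Nu)^{-1}\big)&&\text{for all }u,\\F(u)&\le-1/2&&\text{if }Nu\le e^{-L},\\F(u)&\ge c/(Nu)&&\text{if }Nu\ge e^{L}.\end{aligned}\tag{7}$$

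The first line gives $|F(u)|\le C(Nu)^{-s}$ for all $s\in[0,1]$. Summing over $z$ proves the upper bound. For uniform $\theta$ we have $B(p)=k^pF(k^{-p})$, $x_*=1/\log k$ and $\beta(x)=\min(x\log k,\,2x\log k-1)$. The other two claims then follow from (7).

Let $\theta$ be generic, and let $\sigma\in[0,1]$ attain the minimum defining $\beta(x)$. Draw $z$ with probability $\theta_z^{-\sigma}e^{-p\Lambda(\sigma)}$ and put $W=\log(N\theta_z)$. Then

$$B(p)=N^{\beta(x)}\,E\big[e^{\sigma W}F(e^W/N)\big].\tag{8}$$

Up to a shift, $W$ is a sum of $p$ bounded i.i.d. variables of variance $\Lambda''(\sigma)\ge c$. Its mean is $\log N-p\Lambda'(\sigma)$. This is zero if $0<\sigma<1$, nonpositive if $\sigma=0$, and nonnegative if $\sigma=1$. By the Berry–Esseen theorem, $W$ lies in any given unit interval with probability at most $C/\sqrt p$.

In the two stated ranges of $x$, the difference $\sigma-s_0$ is bounded away from zero and has the sign of $x_*-x$. It suffices to show that the expectation in (8) has this sign and has size at least $c/\sqrt p$. We consider three cases, with a small constant $\delta<\min(s_0,1-s_0)$ fixed by the first two.

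*Case 1: $\sigma\le\delta$.* Summing the first line of (7) over unit intervals shows that $\{W>-L\}$ contributes at most $C_1/\sqrt p$ in absolute value, with $C_1$ independent of $\delta$. The rest contributes at most $-\frac12E[e^{\sigma W};W\le-L]$.

If $\sigma=0$, this last expectation is at least $1/3$ for large $p$. If $\sigma>0$, fix $r>0$ and require $\delta\le1/(L+r)$. By Berry–Esseen the expectation is then, for large $p$, at least

$$e^{-1}P(-L-r\le W\le-L)\ge(cr-C)/\sqrt p,$$

with $c,C$ independent of $r$. A large enough $r$ makes the negative part dominate.

*Case 2: $\sigma\ge1-\delta$.* Now $\{W<L\}$ contributes $O(1/\sqrt p)$ with a constant independent of $\delta$. The rest contributes at least $cE[e^{-(1-\sigma)W};W\ge L]$. Apply the argument of Case 1 to $-W$ and $1-\sigma$.

*Case 3: $\delta\le\sigma\le1-\delta$.* For $\rho N\le m\le N$, formula (4) gives

$$\sum_zf_m(\theta_z)=\frac{N^{\beta(x)}}\pi\int_{\mathbb R}N^sK_m(s)M(s)\,E[e^{-\mathrm itW}]\,dt,\qquad s=\sigma+\mathrm it.$$

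By (3), $|N^sK_m(s)M(s)|\le C/(1+t^2)$. Split the integral at a small constant $t_0$ and a large constant $T$.

- On $|t|\le t_0$ we have $|Ee^{-\mathrm itW}|\le e^{-cpt^2}$. Rescale $t$ by $\sqrt p$ and use the central limit theorem with dominated convergence. This part of the integral is
$$\sqrt{\frac{2\pi}{p\Lambda''(\sigma)}}\Big((N/m)^\sigma\,\Gamma(1+\sigma)M(\sigma)+o(1)\Big).$$
- On $t_0\le|t|\le T$, genericity and compactness make $|Ee^{-\mathrm itW}|$ exponentially small in $p$.
- For $|t|>T$, choose $\omega=\log(\theta_b/\theta_{b'})\ne0$. Then $|Ee^{-\mathrm itW}|\le e^{-cp(1-\cos\omega t)}$, whose integral over any unit interval is $O(p^{-1/2})$. This part is therefore $O(1/(T\sqrt p))$.

These estimates are uniform in $\sigma$ and $m$. Letting $N\to\infty$ and then $T\to\infty$, we obtain

$$B(p)=N^{\beta(x)}\sqrt{\frac2{\pi p\Lambda''(\sigma)}}\left(\Gamma(1+\sigma)M(\sigma)\Big[\sum_{w,y}\Big(\frac N{N_{wy}}\Big)^\sigma-\sum_w\Big(\frac N{N_w}\Big)^\sigma\Big]+o(1)\right).$$

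The square bracket is at least 1, and $M(\sigma)$ has the sign of $\sigma-s_0$. □

## 4 The Globally Optimal Network

### 4.1 The threshold for recovery

The bias competes with a safety margin of order $\sqrt{ak^p}$ in the penalty. This leads to the exponent

$$\tau(x)=2\beta(x)-x\log k.$$

Both $\beta$ and $\tau$ are continuous and strictly increasing, since $\Lambda\ge\log k$ on $[0,1]$. Taking $s=0$ gives $\beta(x)\le x\log k$, so $\tau\le\beta$.

In terms of the tilted law $\tilde\theta_b\propto\theta_b^{-s_0}$ and its entropy $H(\tilde\theta)$, the two critical constants are

$$x_*=\frac1{\sum_b\tilde\theta_b\log(1/\theta_b)},\qquad\tau_*:=\tau(x_*)=x_*\big(2H(\tilde\theta)-\log k\big).$$

**Theorem 1.** *Let $\theta$ be uniform or generic, and let $a=N^{\kappa+o(1)}$ with $0\le\kappa<1$. Optimize MIT with max-fan-in $\mu\log N$, where $0<\mu\le\infty$ and $\mu=\infty$ means no restriction. Put $\bar x=\min(\mu,x_*)$. With high probability:*

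*(a) If $\kappa<\tau(\bar x)$, every optimal parent set of every gene has $(\bar x+o(1))\log N$ members.*

*(b) If $\kappa>\max(\tau(\bar x),0)$, the true network is the unique optimum.*

*Proof.* For $S=A\cup U$ with $p=x\log N$, let $\Delta=\mathrm{MIT}_i(S)-\mathrm{MIT}_i(\mathbf{Pa}_i)$. By Proposition 3,

$$\Delta=\big[G_i(A)-G_i(\mathbf{Pa}_i)\big]+B(p)-h(|S|)+h(|\mathbf{Pa}_i|)+R',\qquad|R'|\le k^{p/2}N^{o(1)}.\tag{9}$$

(a) Put $\lambda(x)=\max\{(x\log k+\kappa)/2,\ \kappa\}$. By (1), the last three terms of (9) are at most $N^{\lambda(x)+o(1)}$ in absolute value. Whenever $\tau(x)>\kappa$, we have $\beta(x)>\lambda(x)\ge0$.

Take $A=\mathbf{Pa}_i$ and $x$ below $\bar x$ but arbitrarily close to it. Such sets exist by Assumption 3 and respect the max-fan-in. Proposition 4 gives

$$\max_S\Delta\ge N^{\beta(\bar x)-o(1)}.$$

Now fix a small $\varepsilon>0$. A set with $x\le\bar x-\varepsilon$ has $\Delta\le N^{\max\{\beta(\bar x-\varepsilon),\lambda(\bar x)\}+o(1)}$, so it is not optimal. A set with $x\ge\bar x+\varepsilon$ is allowed only if $\bar x=x_*$. In that case $B(p)\le-N^{\beta(x)-o(1)}$, and so $\Delta<0$. Since $|A|\le n_0+1$ and $\varepsilon$ is arbitrary, (a) follows.

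(b) Choose $\varepsilon>0$ with $\tau(\bar x+\varepsilon)<\kappa$. For an allowed set, either $x\le\bar x+\varepsilon$ or $B(p)<0$. In both cases

$$B(p)\le Ck^{p/2}N^{\tau(\bar x+\varepsilon)/2}.$$

Since $\kappa>0$, it follows that $B(p)+R'+N^{o(1)}\le o(\sqrt{ak^p})$.

By Proposition 1, all summands of $h$ are positive. If $S\supsetneq\mathbf{Pa}_i$, the last summand alone gives $h(|S|)-h(|\mathbf{Pa}_i|)\ge c\sqrt{ak^p}$, so $\Delta<0$. If $S\not\supseteq\mathbf{Pa}_i$, then (1), (2) and Proposition 3 give $\Delta\le-cN+O(a)+o(\sqrt{aN})<0$. □

A fixed level such as $\alpha=0.999$ has $\kappa=0$. For unrestricted search, part (a) then applies whenever $H(\tilde\theta)>\frac12\log k$.

**Remark.** Cases 1 and 2 of Proposition 4 use only that $\theta$ is non-uniform. Theorem 1 therefore holds for *every* $\theta$ when $\mu\le x_1:=1/\Lambda'(1)$. In particular, if $\kappa<\tau(x_1)$, then with high probability no true parent set is optimal under unrestricted search either.

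Here $\tau(x_1)=x_1(2H_1-\log k)$, where $H_1$ is the entropy of the law proportional to $1/\theta_b$. For a symmetric down/regular/up discretization $\theta=(\eta,1-2\eta,\eta)$ with $\eta\le1/3$, that law has no atom above $1/2$. Hence $H_1\ge\log2$ and $\tau(x_1)>0$.

### 4.2 Equally likely states

For uniform $\theta$ we have $\tau_*=1$, so no $\kappa<1$ rescues unrestricted search. The next theorem resolves this boundary.

**Theorem 2.** *Optimize MIT with no max-fan-in. Each of the following holds with high probability.*

*(a) If $\theta$ is uniform and $a=o(N/\log N)$, every optimal parent set of every gene has $\log_kN+O(1)$ members, and outscores the true parent set by at least $cN$.*

*(b) For a suitable fixed two-gene core, under the hypotheses of (a), no optimal network contains the only true edge.*

*(c) For every $\theta$, if $a=o(N)$ and $a\log N/N\to\infty$, the true network is the unique optimum.*

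*Proof.* (a) By (1) and (2), the last three terms of (9) are $o(N)$. Take $A=\mathbf{Pa}_i$ and the largest $p$ with $Nk^{-p}\ge e^L$. By (7), $B(p)\ge ck^{2p}/N\ge c'N$, so $\max\Delta\ge c'N/2$. On the other hand, every set has $\Delta\le Ck^p+o(N)$. An optimal set thus has $k^p\ge c''N$, and (2) gives the matching upper bound.

(b) Let gene 1 be independent over time, equal to 1 with probability $1-\eta\ge1/2$, and uniform on the other states otherwise. Let the next state of gene 2 be uniform when gene 1 equals 1, and have a fixed positive non-uniform law otherwise. The only true edge is $1\to2$. By Proposition 3,

$$\mathrm{MIT}_2(A\cup U)=G_2(A)+B(p)+o(N),\qquad G_2(A)\le2N\big(H(X_1)+o(1)\big).$$

For $A=\emptyset$, all counts are at least $N/(3k)$ with high probability. The argument of (a) then gives $\max\mathrm{MIT}_2\ge c_1N$, with $c_1$ depending only on $k$. By (5), $f_m$ is bounded by an absolute constant. So $|B(p)|\le C_2k^p$ for every $A$, with $C_2$ depending only on $k$.

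Fix $\eta$ so small that $2H(X_1)<\min\{c_1/2,\ c_1/(2C_2)\}$. Then an optimal set has $k^p\ge c_1N/(2C_2)$. Suppose it contains gene 1. Deleting that gene lowers $G_2$ by at most $2N(H(X_1)+o(1))$. It lowers the penalty by $\chi_{\alpha,l_{|S|}}\ge(1-o(1))k^p$, which is larger. This contradicts optimality.

(c) By (7) and (2), $|B(p)|\le Ck^p\le C'(p+1)N/\log N$. Hence $B(p)+R'+N^{o(1)}=o(a(p+1))$. By Proposition 1, each summand of $h$ is at least $a/4$.

If $S\supsetneq\mathbf{Pa}_i$, then $h(|S|)-h(|\mathbf{Pa}_i|)\ge a\max(p,1)/4$, so $\Delta<0$. If $S\not\supseteq\mathbf{Pa}_i$, then $\Delta\le-cN+O(a)+o(a(p+1))-ap/4<0$. □

Part (a) shows that the worst-case bound $p^*$ of [VCCW11] is attained, up to an additive constant, on typical samples of pure noise.

### 4.3 Examples

The numerical values below are approximations and play no role in the proofs.

**Example 1:** Example 3 of [VCCW11] takes $k=3$, $\alpha=0.999$ and $N=10000$, and arrives at a max-fan-in of 8. Suppose all genes are uniform noise. Let $d(v)=2E[Z\log(Z/v)]$ for $Z\sim\mathrm{Poisson}(v)$. The Poisson approximation to the mean of $G_i(U)$ is $3^{p+1}d(N/3^{p+1})-3^pd(N/3^p)-2$.

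| $p$ | degrees of freedom | approximate mean of $G_i(U)$ | penalty $g(p)$ |
|---|---|---|---|
| 6 | 1456 | 1560 | 1800.9 |
| 7 | 4372 | **5290** | **4958.6** |
| 8 | 13120 | 12310 | 14121 |

An arbitrary set of seven unrelated genes beats the true, empty parent set by about 330 on average, before any selection among sets.

**Example 2:** For uniform $\theta$ and max-fan-in $b\log_kN$ with $b\le1$, we have $\tau(\bar x)=3b-2$. When $0<\kappa<1$, the optimum is correct if $b<(2+\kappa)/3$. If $b>(2+\kappa)/3$, every gene uses essentially its whole allowance of parents. The largest $b$ that is safe for all such $\kappa$ is $2/3$.

**Example 3:** The law $\theta=(0.2,0.3,0.5)$ is generic, with $x_*\approx0.80$ and $\tau_*\approx0.85$. Every gene receives about $0.80\log N$ parents until $1-\alpha$ falls to roughly $\exp(-N^{0.85})$. For the very skewed generic law $(0.001,0.3,0.699)$ we have $\tau_*<0$, and every $\kappa\in(0,1)$ gives recovery.

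## 5 Conclusion

Exact optimization of MIT is drawn to the table size at which the chi-square approximation most understates the mutual information statistic. We have located that size, and the significance level needed to overcome the effect, through the zero $s_0$ of one explicit function. The bound $p^*$ guarantees that the search contains the optimum of the score. Recovering the true network can require a strictly smaller max-fan-in.

Several cases remain open. For non-uniform lattice laws, which include all non-uniform binary laws, we have the bounds in the Remark and Theorem 2(c) but not the sharp exponent. We have not treated $\kappa=\tau(\bar x)$, or $\kappa=0>\tau(\bar x)$, where the number of genes matters. Unconnected genes that are autocorrelated in time also lie outside our model.
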